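# A RIGIDITY THEOREM FOR EVERYWHERE DEFINED MAPPINGS WITH DEFLECTION SMALLER THAN π/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chavent's size × curvature conditions put no limit on the size of a set when the deflection of its paths is at most π/2. We ask which mappings have such a low deflection along all the straight lines of a normed space. For mappings into a Hilbert space with deflection at most Θ < π/2, we prove that all non-zero derivatives have the same kernel. They also define the same seminorm, up to a scalar factor and a distortion K(Θ) which does not depend on the dimensions. Unless it depends on a single linear form, the mapping is a linear operator followed by a quasisymmetric embedding. This factorization holds for merely continuous mappings, the deflection being then measured between consecutive chords. The comparison of derivatives fails for Θ = π/2, and on a square it fails for every Θ > 0. The best constant is K(Θ) = 1 + 4Θ + O(Θ²) as Θ → 0. For an unconstrained least squares problem with deflection at most Θ < π/2, it follows that one derivative of rank at least two decides identifiability and stability at all points.

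**Keywords**

Deflection, non-linear least squares, degree of ill-posedness, quasisymmetric mappings.

**Summary**

1. Introduction
2. Θ-straight mappings and their linearizations
3. A barrier estimate
4. Comparing two linearizations in a plane
5. The rigidity theorem
6. Size of the constant and sharpness of the hypotheses
7. An application to non-linear least squares

## 1 - INTRODUCTION

Consider

(1.1) a real normed space $E$ and a real Hilbert space $F$,

(1.2) a continuous mapping $\varphi:E\to F$, defined on all of $E$.

When $\varphi$ is smooth, the images of segments form a family of paths in $\varphi(E)$. The *deflection* of a path is the largest angle between two of its tangents. Chavent [1, Theorem 6.6] showed that when the deflection is at most $\pi/2$, the global radius of curvature of a path equals its smallest ordinary radius of curvature, however long the path is. Beyond $\pi/2$, his conditions restrict the length. Low deflection is thus the part of the theory which remains available for unconstrained least squares.

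In [1] and in its developments [2], [3], deflection serves to control the projection on the attainable set. The present paper asks what it says about $\varphi$ itself: **how far from linear can a mapping be, if it has low deflection along every straight line?**

At $\pi/2$ it can be very far. Every mapping $(g_1(x_1),g_2(x_2))$ with non-decreasing $g_1,g_2$ qualifies, so the sensitivities to the two parameters may be unrelated. We prove that this freedom disappears as soon as the deflection is bounded by some $\Theta<\pi/2$. If $\varphi$ is $C^1$ and $A=\varphi'(x_0)\ne0$, there are numbers $\lambda(x)\ge0$ such that

$$\lambda(x)\|Ah\|\le\|\varphi'(x)h\|\le K\lambda(x)\|Ah\|\qquad\forall x,h\in E,\tag{1.3}$$

where $K$ depends only on $\Theta$. If moreover $A$ has rank at least two, then $\varphi=\Phi\circ A$ with $\Phi$ quasisymmetric in the sense of [10]. No bound on curvature, and no upper or lower bound on $\varphi'$, is assumed.

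Three lines of earlier work are close to this result.

The first is the fundamental theorem of affine geometry, on mappings which preserve lines exactly (see [4]). It corresponds to $\Theta=0$. Our theorem is a stable counterpart of it, with the largest possible range of angles.

The second is Kovalev's theorem [8]: a non-constant $\delta$-monotone mapping of a Hilbert space of dimension at least two is quasisymmetric. There, each chord $\varphi(y)-\varphi(x)$ is required to make a uniformly acute angle with $y-x$, so a linear reference map is part of the hypothesis. Here only chords of one and the same line are compared, and the linear map has to be produced. This is the main difficulty. Once it is overcome, we obtain quasisymmetry by a spreading argument in the spirit of [8]. A $\delta$-monotone mapping satisfies our three-point hypothesis (2.2) if $\delta>1/\sqrt2$; we do not recover Kovalev's theorem for smaller $\delta$.

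The third is regularization theory. In general, a non-linear problem and its linearizations may behave quite differently with respect to ill-posedness [5], [7, §8]. To relate them, one usually assumes [6], [7] either a factorization $\varphi'(x)=R_x\varphi'(x_0)$, or the tangential cone condition

$$\|\varphi(y)-\varphi(x)-\varphi'(x)(y-x)\|\le\eta\|\varphi(y)-\varphi(x)\|,\qquad\eta<1.\tag{1.4}$$

Both postulate a comparison of lengths, whereas (1.3) derives one from angles alone. Condition (1.4) on $E$ with $\eta<1/\sqrt2$ implies (2.2). On the other hand, there are mappings of arbitrarily small deflection which satisfy (1.4) on $E$ for no $\eta<1$ (Example 6.4).

The proof has two main steps. In §3 we show that each derivative controls finite increments of $\varphi$ at every scale. Two very different derivatives would then force $\varphi$ to grow very slowly. In §4 we show that this would produce a quadrilateral with four obtuse angles, which cannot exist in a Hilbert space.

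## 2 - Θ-STRAIGHT MAPPINGS AND THEIR LINEARIZATIONS

Except in Example 6.2, we suppose that $0\le\Theta<\pi/2$, and we write

$$c=\cos\Theta>0,\qquad d(x,y)=\|\varphi(x)-\varphi(y)\|.$$

**Definition 2.1** (deflection)

A $C^1$ mapping $\varphi$ has *deflection at most* $\Theta$ if, for all $x,h\in E$ and $t\in\mathbb R$,

$$\langle\varphi'(x)h,\varphi'(x+th)h\rangle\ge\cos\Theta\,\|\varphi'(x)h\|\,\|\varphi'(x+th)h\|.\tag{2.1}$$

We shall need only a weaker property, which involves no derivative.

**Definition 2.2** (Θ-straight mappings)

A continuous mapping $\varphi$ is *Θ-straight* if, whenever $y\in[x,z]$,

$$\langle\varphi(y)-\varphi(x),\varphi(z)-\varphi(y)\rangle\ge c\,d(x,y)\,d(y,z).\tag{2.2}$$

Integrating (2.1) over $[x,y]\times[y,z]$ gives (2.2). Projecting $\varphi(z)-\varphi(x)$ on the first chord, we see that (2.2) implies

$$d(x,z)\ge d(x,y)+c\,d(y,z)\qquad\text{for }y\in[x,z].\tag{2.3}$$

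This has two consequences:

(2.4) If $[x_i,y_i]$ are non-overlapping subsegments of $[x,z]$, then $\sum d(x_i,y_i)\le d(x,z)/c$.

(2.5) If $\|\varphi\|\le\lambda$ on a subset of a plane, then $\|\varphi\|\le5\lambda$ on its convex hull.

The first follows by telescoping. For the second, a point $z$ of the hull lies on a segment $[p_1,z']$ with $z'\in[p_2,p_3]$, the $p_i$ being in the subset. Then $d(p_1,z)\le d(p_1,z')\le d(p_1,p_2)+d(p_2,p_3)\le4\lambda$.

**Definition 2.3** (linearization)

A *linearization* of $\varphi$ at $p$ is a non-zero linear map $B:E\to F$ such that

$$\langle\varphi(q)-\varphi(p),B(q-p)\rangle\ge c\,d(p,q)\,\|B(q-p)\|\qquad\forall q\in E.\tag{2.6}$$

Properties (2.2) and (2.6) are inherited by restrictions to affine subspaces through $p$.

**Lemma 2.4**

Let $\varphi$ be Θ-straight.

i) A non-zero derivative $\varphi'(p)$ is a linearization at $p$.

ii) If $\dim E<\infty$ and $\varphi$ is constant in no neighborhood of $p$, then $\varphi$ has a linearization at $p$.

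**Proof**

For i), apply (2.2) to $p-t(q-p)$, $p$, $q$, divide by $t$, and let $t\downarrow0$.

For ii), let $\chi_\varepsilon$ be a smooth mollifier which is positive exactly on the open ball of radius $\varepsilon$, and set $B_\varepsilon=(\varphi*\chi_\varepsilon)'(p)$. Take $h$ with $\varphi(p+h)\ne\varphi(p)$, and let $w_h$ be the unit vector along $\varphi(p+h)-\varphi(p)$. Fix $0<c'<c$. For $x$ near $p$ and small $t>0$, (2.2) applied to $x$, $x+th$, $x+h$ gives

$$\langle w_h,\varphi(x+th)-\varphi(x)\rangle\ge c'\,d(x,x+th).\tag{2.7}$$

Averaging in $x$, dividing by $t$ and letting $t\downarrow0$, we get

$$\langle w_h,B_\varepsilon h\rangle\ge c'\|B_\varepsilon h\|\qquad\text{for small }\varepsilon.\tag{2.8}$$

By (2.7), the derivative of $\langle w_h,\varphi\rangle$ in the direction $h$ is a non-negative measure near $p$. If $B_\varepsilon h=0$, this measure vanishes on the open ball of center $p$ and radius $\varepsilon$. By (2.7) again, $\varphi$ is then constant on the segments of this ball which are parallel to $h$.

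The admissible vectors $h$ form a non-empty open set, which contains a basis $(h_i)$. Hence $B_\varepsilon\ne0$ for small $\varepsilon$. Rescale $B_\varepsilon$ so that $\max_i\|B_\varepsilon h_i\|=1$. Along a sequence $\varepsilon\to0$, this maximum is attained at a fixed index $i$, and $B_\varepsilon$ converges weakly to some $B$. Then (2.8) gives (2.6), and also $\langle w_{h_i},Bh_i\rangle\ge c$, so that $B\ne0$. ■

**Lemma 2.5** (separation)

Let $B$ be a linearization at $p$, and let $Bh\ne0$.

If:

$$q_\pm=p\pm s_\pm h+k_\pm,\qquad s_\pm>0,\qquad\|Bk_\pm\|\le\tfrac c4\,s_\pm\|Bh\|,$$

Then:

$$d(q_-,q_+)\ge\tfrac c2\,\big(d(p,q_-)+d(p,q_+)\big).\tag{2.9}$$

**Proof**

Let $e=Bh/\|Bh\|$. The unit vector along $B(q_\pm-p)$ is within $c/2$ of $\pm e$. Hence (2.6) gives $\pm\langle\varphi(q_\pm)-\varphi(p),e\rangle\ge\frac c2d(p,q_\pm)$. Add the two inequalities. ■

## 3 - A BARRIER ESTIMATE

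We first recall a classical fact, which underlies the unboundedness of triangular truncation [9].

**Lemma 3.1**

Let $\eta>0$, and let $u_1,\dots,u_n,w_1,\dots,w_n$ be unit vectors of $F$. If $\langle u_i,w_j\rangle\ge\eta$ for $i\le j$ and $\langle u_i,w_j\rangle\le-\eta$ for $i>j$, then $n<e^{\pi/\eta}$.

**Proof**

The numbers $1/(m+\frac12)$, $m\in\mathbb Z$, are the Fourier coefficients of a function of modulus $\pi$. So the matrix $1/(j-i+\frac12)$ has norm at most $\pi$, and

$$\pi n\ge\sum_{i,j}\frac{\langle u_i,w_j\rangle}{j-i+\frac12}\ge\eta\,n\sum_{m=1}^n\frac1m>\eta\,n\log n.\qquad\blacksquare$$

The next proposition says that if a mapping jumps across a thin strip by a fixed fraction of its size, then its size along the strip is under control.

**Proposition 3.2**

Let $M=100/c^2$ and $Q=[-2,2]\times[0,100]$. There is a number $\tau\in\,]0,1[$, depending only on $c$, with the following property. Let $\psi:Q\to F$ be continuous and satisfy (2.3), and set $f=\|\psi\|$.

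If:

(3.1) $f\le1$ on $[-2,2]\times\{0\}$,

(3.2) $\|\psi(p)-\psi(q)\|\ge\frac c2f(p)$ whenever one of $p,q$ has abscissa $\tau$ and the other $-\tau$,

Then:

$$f(0,1)\le5M.$$

**Proof**

We choose successively, in terms of $c$ only:

- an integer $n\ge e^{2\pi/c}$, then $\kappa=1/(100n)$ and $\sigma=\kappa/(12n^2)$;
- an integer $L\ge8/\sigma$, then $b=\kappa/(8L)$;
- $\varepsilon\in\,]0,\kappa/100]$ such that $\big(\frac{\kappa}{12\varepsilon}-3\big)\sigma b>4(2L+1)$;
- an integer $\nu$ such that $(1+c^2/4)^\nu\ge12M$;
- $\tau$ such that $\big(\frac{1+\tau}{1-\tau}\big)^{\nu+1}\le1+\varepsilon$.

For each integer $k\ge0$, the convex hull of $\{f\le M^k\}$ contains the base of $Q$. It is therefore of the form $\{(s,t):0\le t\le g_k(s)\}$ with $g_k$ concave. The $g_k$ are non-decreasing in $k$, and equal to $100$ for large $k$. By (2.5), which uses only (2.3), we have in $Q$:

$$f\le5M^k\text{ on and below the graph of }g_k,\qquad f>M^k\text{ above it}.\tag{3.3}$$

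Set $t_k=g_k(0)$ and $\mu_k=\frac12(g_k(1)+g_k(-1))$, so that $0\le\mu_k\le t_k$. We suppose that $f(0,1)>5M$, which gives $t_0\le t_1<1$. We shall construct vectors which contradict Lemma 3.1.

*Step 1: consecutive graphs are close at the abscissa 0.* We claim that

$$t_{k+1}<4\quad\Longrightarrow\quad t_{k+2}-t_{k+1}\le\varepsilon(t_{k+1}-\mu_k).\tag{3.4}$$

Let $z_\pm=(\pm1,g_k(\pm1))$, and let $p_0=(0,y)$ with $t_{k+1}<y<4$. Prolong $[z_-,p_0]$ to the point $p_1$ of abscissa $\tau$. Then prolong $[z_+,p_1]$ to the point $p_2$ of abscissa $-\tau$, and continue alternately up to $p_{\nu+1}$. Stop the next prolongation at the point $p_{\nu+2}$ of abscissa $0$.

In this process, the height above the line $z_-z_+$ is multiplied by $\big(\frac{1+\tau}{1-\tau}\big)^{\nu+1}\le1+\varepsilon$. In particular, all the points stay in $Q$. By (2.3) and (3.3),

$$f(p_{j+1})\ge f(p_j)+c\|\psi(p_{j+1})-\psi(p_j)\|-10M^k.$$

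Since $f(p_0)>M^{k+1}$, we have $f(p_1)\ge M^{k+1}/2$. Then (3.2) gives by induction

$$f(p_{j+1})\ge\big(1+\tfrac{c^2}2-\tfrac{c^2}5\big)f(p_j)\ge\big(1+\tfrac{c^2}4\big)f(p_j),\qquad1\le j\le\nu.$$

Hence $f(p_{\nu+2})\ge6M^{k+2}-10M^k>5M^{k+2}$, and $p_{\nu+2}$ is above the graph of $g_{k+2}$. Thus $t_{k+2}-\mu_k\le(1+\varepsilon)(y-\mu_k)$. Letting $y\downarrow t_{k+1}$ proves (3.4).

*Step 2: normalization.* Set $\Delta_k=4-t_k$, and let $k^*$ be the first index such that $t_k-\mu_k\ge\Delta_k$. It exists, and $k^*\ge2$. For $k<k^*$ we have $\Delta_k>0$ and $4-\mu_k<2\Delta_k$. So (3.4) gives

$$\Delta_{k+1}-\Delta_{k+2}\le2\varepsilon\Delta_k\qquad\text{for }k+2\le k^*.$$

Starting from $\Delta_0\le2\Delta_1$, we obtain by induction $\Delta_k\le2\Delta_{k+1}$ for all $k<k^*$, and then

$$t_{k+1}-t_k\le8\varepsilon\Delta_{k+1},\qquad1\le k<k^*.\tag{3.5}$$

In particular $\Delta=\Delta_{k^*}$ is positive. Also $\Delta\le t_{k^*}=4-\Delta$, so $\Delta\le2$.

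Let $\ell^*\ge g_{k^*}$ be an affine function which touches $g_{k^*}$ at $0$. It takes values in $[0,8]$ on $[-2,2]$. From now on we use the ordinate $(t-\ell^*(s))/\Delta$, which is an affine change of coordinates. The graphs become those of $G_k=(g_k-\ell^*)/\Delta$. They satisfy $G_k\le0$ for $k\le k^*$, and

$$G_1(0)<-\tfrac12,\qquad G_{k^*}(0)=0,\qquad G_{k^*}(1)+G_{k^*}(-1)\le-2.\tag{3.6}$$

The inequality $G_k(0)\ge-\frac12$ means that $\Delta_k\le\frac32\Delta$. Hence, for $1\le k<k^*$:

(3.7) If $G_{k+1}(0)\ge-\frac12$, then $G_{k+1}(0)-G_k(0)\le12\varepsilon$.

(3.8) If $G_k(0)\ge-\frac12$, then $-4\le G_k\le0$ on $[-1,1]$, and $G_k$ is $8$-Lipschitz on $[-\frac12,\frac12]$.

Indeed, (3.7) follows from (3.5). For (3.8), the inequality $t_k-\mu_k<\Delta_k$ gives $G_k(1)+G_k(-1)\ge-4$, and the rest follows by concavity.

*Step 3: construction of $2n$ almost supporting lines.* Fix $i\in\{1,\dots,2n\}$, and let $W_i=[-(10i+1)\kappa,-10i\kappa]$. By (3.6) and (3.7), there are at least $\kappa/(12\varepsilon)-3$ consecutive indices $k$ such that $G_k(0)$ and $G_{k+1}(0)$ both lie in $W_i$. By (3.8), the sum of $G_{k+1}-G_k$ over these indices and over the grid $\{jb:|j|\le L\}$ is at most $4(2L+1)$. So one of these indices, $k=k_i$, satisfies $G_{k+1}-G_k<\sigma b$ on the whole grid.

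For this index, the non-negative numbers $2G_k(s)-G_k(s-b)-G_k(s+b)$ have a sum at most $16b$ over the interior grid points. One of them, at $s=s_i$, is therefore at most $2\sigma b$.

Let $a_i$ be the point $(s_i,G_{k_i}(s_i)+\sigma b)$. It lies above the graph of $G_{k_i+1}$. It lies below that of $G_{k^*-1}$, because its ordinate is at most $-8\kappa$, whereas $G_{k^*-1}(s_i)\ge-2\kappa$ by (3.7) and (3.8). Thus

$$M^{k_i+1}<f(a_i)\le5M^{k^*-1}.\tag{3.9}$$

Let $\ell_i$ be the affine function whose graph passes through $a_i$ and is parallel to the chord of $G_{k_i}$ over $[s_i-b,s_i+b]$. Its slope is at most $8$ in absolute value, and

$$\ell_i(s_i\pm b)-2\sigma b\le G_{k_i}(s_i\pm b).\tag{3.10}$$

Moreover $|\ell_i(0)-G_{k_i}(0)|\le3\kappa$. So the numbers $\ell_i(0)$ lie in $[-\frac14,0]$, and are at least $3\kappa$ apart.

*Step 4: the contradiction.* The convex function $\ell_i-G_{k^*}$ is non-positive at $0$. By (3.6), its values at $\pm1$ have a sum at least $3/2$. It is therefore positive throughout $[1,2]$ or throughout $[-2,-1]$. We keep $n$ indices for which the same case occurs, say the first.

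For two such indices $i\ne j$, the set of $s\in[1,2]$ where $|\ell_i(s)-\ell_j(s)|<12\sigma$ has length at most $24\sigma/\kappa=2/n^2$. Indeed, if this set is not empty, the slope of $\ell_i-\ell_j$ is at least $\kappa$ in absolute value. There are fewer than $n^2/2$ pairs, so some $\bar s\in[1,2]$ avoids all these sets.

Renumber so that $\ell_1(\bar s)<\dots<\ell_n(\bar s)$, and set $q_j=(\bar s,\ell_j(\bar s)+6\sigma)$. This point is above the graph of $G_{k^*}$, and its original ordinate is at most $8+17\Delta<100$. Hence $q_j\in Q$, and $f(q_j)>M^{k^*}$.

If $i\le j$, the slope of the line $a_iq_j$ exceeds that of $\ell_i$ by at least $2\sigma$. By (3.10), this line meets the graph of $G_{k_i}$ at a point $z$ to the left of $a_i$, so that $a_i\in[q_j,z]$. If $i>j$, the slope is smaller than that of $\ell_i$ by at least $2\sigma$, and the line meets this graph at a point $z\in[q_j,a_i]$.

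Write $X=\psi(a_i)$, $Y=\psi(q_j)$, $u_i=X/\|X\|$ and $w_j=Y/\|Y\|$. By (3.3) and (3.9), $f(z)\le\frac5M\|X\|$ and $\|X\|\le\frac5M\|Y\|$. We also have the elementary inequalities

$$\|Y\|-\langle X,w_j\rangle\le\|Y-X\|\le\|Y\|-\langle X,w_j\rangle+\frac{\|X\|^2}{2\|Y\|}.$$

Now (2.3), applied starting from $q_j$, gives

$$\|Y-X\|\le\|Y\|-c\|X\|+2f(z)\quad\text{if }i\le j,$$

$$\|Y-X\|\ge\|Y\|+c\|X\|-2f(z)\quad\text{if }i>j.$$

Since $c-13/M\ge c/2$, we obtain $\langle u_i,w_j\rangle\ge c/2$ for $i\le j$, and $\langle u_i,w_j\rangle\le-c/2$ for $i>j$. This contradicts Lemma 3.1. ■

From now on we set $\delta=c\tau/800$ and $C_1=5M$.

**Corollary 3.3**

Let $\varphi$ be Θ-straight, let $B$ be a linearization at $p$, and let $Bh\ne0$. Then

$$\|Bk\|\le\delta\|Bh\|\quad\Longrightarrow\quad d(p,p+k)\le C_1\,d(p-h,p+h).\tag{3.11}$$

In particular:

i) If $Bk=0$, then $\varphi$ is constant on $p+\mathbb Rk$.

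ii) If $\varphi$ is constant on $p+\mathbb Rh$, then it is constant on $E$.

**Proof**

Let $\psi(s,t)=\varphi(p+\frac s2h+tk)-\varphi(p)$. It satisfies (2.3), and Lemma 2.5 with $s_\pm=\tau/2$ shows that it satisfies (3.2). On the base of $Q$, we have $\|\psi\|\le d(p-h,p+h)$. Dividing $\psi$ by any larger number and applying Proposition 3.2, we get (3.11).

For i), replace $h$ by $th$ and let $t\to0$. For ii), take $t$ large instead. ■

## 4 - COMPARING TWO LINEARIZATIONS IN A PLANE

We fix an integer $m>28800\,C_1^6/c^4$, and set $K_0=8\cdot9^m/\delta^3$.

**Proposition 4.1**

If:

- $\dim E=2$, and $\varphi$ is Θ-straight and not constant,
- $A$ is an injective linearization at $x_0$, and $B$ is a linearization at $y$,

Then:

$$\|Bh\|\,\|Ak\|\le K_0\,\|Ah\|\,\|Bk\|\qquad\forall h,k\in E.\tag{4.1}$$

**Proof**

We may take $x_0=0$ and $\varphi(0)=0$. Equip $E$ with the Euclidean norm $|h|=\|Ah\|$, and set $\Lambda(r)=\max_{|x|\le r}\|\varphi(x)\|$. By (3.11) at $0$,

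$$\Lambda(\delta|h|)\le C_1\,d(-h,h)\qquad\forall h\in E.\tag{4.2}$$

Suppose that (4.1) fails. The singular vectors of $B$ then give an orthonormal basis $e_1,e_2$ with $Be_1\ne0$ and $\|Be_2\|\le\|Be_1\|/K_0$. We use coordinates in this basis, and fix $r\ge2|y|$ such that $\Lambda(r)>0$.

*Step 1: slow growth.* Apply (3.11) at $y$ with $h=\frac r2e_1$ and $\pm k$, where $k=\frac r2\delta K_0e_2$. This gives $\|\varphi(y\pm k)\|\le3C_1\Lambda(r)$. The points $\pm k/2$ are the midpoints of the segments $[-y,y\pm k]$. So $\|\varphi(\pm k/2)\|\le15C_1\Lambda(r)$ by (2.5). Then (4.2), with $h=k/2$, yields

$$\Lambda(2\cdot9^mr/\delta)\le\Lambda_1,\qquad\text{where }\Lambda_1=30\,C_1^2\Lambda(r).\tag{4.3}$$

*Step 2: rectangles whose sides have long images.* Consider the rectangles with vertices $(\pm a,\pm b)$, where

$$a=3^ir,\qquad b=3^{m+j}r/\delta,\qquad0\le i,j\le m.$$

By (4.3), $\|\varphi\|\le\Lambda_1$ on all of them. For one such rectangle, let $U$ be the sum of the two values of $d$ along its horizontal sides, and $V$ the same sum for its vertical sides.

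Since $a\le\delta b\le cb/4$, Lemma 2.5 applies to each vertical side, with the linearization $A$ at $0$ and $h=e_2$. Since $|y|\le a/2$ and $2b/K_0\le\delta^2r/4\le ca/8$, it also applies to each horizontal side, with the linearization $B$ at $y$ and $h=e_1$. By the triangle inequality, both $U$ and $V$ are thus at least $c/2$ times the sum of the values of $d$ along the two diagonals. The diagonals are centered at $0$, so (4.2) gives

$$U,\,V\ge c\,\Lambda(r)/C_1.\tag{4.4}$$

*Step 3: a rectangle whose corners hardly move.* For $0\le i,j<m$, let $\rho$ be the sum of the eight values of $d$ obtained by joining each vertex $(x_1,x_2)$ to $(3x_1,x_2)$ and to $(x_1,3x_2)$. As $i$ and $j$ vary, these segments lie on $4m$ lines and do not overlap. By (2.4), the sum of $\rho$ over the $m^2$ rectangles is at most $8m\Lambda_1/c$. We choose a rectangle such that

$$\rho\le8\Lambda_1/(cm).\tag{4.5}$$

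*Step 4: four obtuse angles.* Let $v_1,\dots,v_4$ be the increments of $\varphi$ along the successive sides of this rectangle. Their sum is zero. So, with indices modulo $4$,

$$\sum_l\langle v_l,v_{l+1}\rangle=\langle v_1+v_3,\,v_2+v_4\rangle\le0.\tag{4.6}$$

The vertex $(a,b)$ is the midpoint of $(3a,-b)$ and $(-a,3b)$. These two points are obtained from the neighboring vertices $(a,-b)$ and $(-a,b)$ by two of the eight displacements of Step 3. The same holds at the other three vertices, and each displacement is used once.

On vectors of norm at most $2\Lambda_1$, the function $\langle v,v'\rangle-c\|v\|\|v'\|$ is $4\Lambda_1$-Lipschitz in each variable. Applying (2.2) to the four collinear triples and adding, we get

$$\sum_l\langle v_l,v_{l+1}\rangle\ge c\sum_l\|v_l\|\,\|v_{l+1}\|-4\Lambda_1\rho=c\,UV-4\Lambda_1\rho.$$

Together with (4.4), (4.5) and (4.6), this gives $c^3\Lambda(r)^2/C_1^2\le32\Lambda_1^2/(cm)$. That is, $m\le28800\,C_1^6/c^4$, contrary to the choice of $m$. ■

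## 5 - THE RIGIDITY THEOREM

We denote by $N$ the closed subspace of the directions which $\varphi$ ignores:

$$N=\{k\in E\mid\varphi(x+tk)=\varphi(x)\ \ \forall x\in E,\ \forall t\in\mathbb R\}.$$

**Theorem 5.1** (rigidity)

For each $\Theta<\pi/2$ there are constants $K,H\ge1$ and $\gamma\in\,]0,1]$, depending only on $\Theta$, with the following property.

If:

$\varphi:E\to F$ is Θ-straight and not constant,

Then:

i) $\varphi$ has a linearization at some point, and every linearization has kernel $N$.

ii) Any two linearizations $A$ and $B$, at any two points, satisfy

$$\|Bh\|\,\|Ak\|\le K\,\|Ah\|\,\|Bk\|\qquad\forall h,k\in E.\tag{5.1}$$

iii) Suppose that $N$ has codimension at least two, and let $A$ be a linearization. Then $A$ is bounded, and $\varphi=\Phi\circ A$, where $\Phi:A(E)\to F$ is injective and quasisymmetric. More precisely, whenever $Ax\ne Ay$,

$$d(x,z)\le H\max(t^\gamma,t^{1/\gamma})\,d(x,y),\qquad t=\frac{\|A(z-x)\|}{\|A(y-x)\|}.\tag{5.2}$$

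If $N$ has codimension one, $\varphi$ is a function of a single linear form. No estimate like (5.2) can hold in general in that case, since every continuous monotone function on $\mathbb R$ is $0$-straight.

**Proof**

*The kernel.* Let $A$ be a linearization at $x_0$, and let $k\in N$. Take $q$ with $\varphi(q)\ne\varphi(x_0)$, and let $w$ be the unit vector along $\varphi(q)-\varphi(x_0)$. Write (2.6) at $q+tk$, and let $t\to\pm\infty$. We get $\pm\langle w,Ak\rangle\ge c\|Ak\|$, so $Ak=0$.

Conversely, let $Ak=0$ with $k\ne0$. By density, it is enough to show that $\varphi$ is constant on the line $D=y+\mathbb Rk$ when $A(y-x_0)\ne0$. Suppose it is not. Then $\varphi$ takes on $D$ a value $Y\ne\varphi(x_0)$. Let $p$ be a boundary point, in $D$, of the set where it takes this value.

Let $\Pi$ be the plane through $x_0$ and $D$. By Lemma 2.4, the restriction of $\varphi$ to $\Pi$ has a linearization at $p$. This linearization is not injective: otherwise Proposition 4.1 would force the restriction of $A$ to be injective too. By Corollary 3.3 i), $\varphi=Y$ on some line of $\Pi$ through $p$, and $\varphi=\varphi(x_0)$ on $x_0+\mathbb Rk$. These two lines are disjoint, so the first one is $D$. This is a contradiction.

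*Proof of (5.1).* Let $A$ be a linearization at $x$, and $B$ one at $y$. If $y-x\in N$, then $B$ is also a linearization at $x$, and we may take $y=x$. In all cases, we thus have $y\in x+\mathbb Rv$ for some $v\notin N$. Set $\mu=\|Bv\|/\|Av\|$. We claim that

$$K_0^{-1}\mu\|Ah\|\le\|Bh\|\le K_0\,\mu\|Ah\|\qquad\forall h\in E.$$

This is clear if $h\in\mathbb Rv+N$. Otherwise $A$ is injective on the span of $v$ and $h$. By Corollary 3.3 ii), $\varphi$ is not constant on the plane $x+\mathbb Rv+\mathbb Rh$. So Proposition 4.1 applies in this plane, and proves the claim. Hence (5.1) holds with $K=K_0^2$.

*Existence of a linearization.* Choose $x,z$ with $\varphi(x)\ne\varphi(z)$. Let $p$ be the last point of $[x,z]$ at which $\varphi=\varphi(x)$, and let $v=z-p$. For each finite-dimensional subspace $S$ containing $v$, Lemma 2.4 gives a linearization $B_S$ at $p$ of the restriction of $\varphi$ to $p+S$. By the description of the kernel, $B_Sv\ne0$, and we normalize so that $\|B_Sv\|=1$.

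For a fixed $h$, (5.1) on the span of $v$ and $h$ bounds $\|B_Sh\|$ independently of $S\ni h$. Let $Bh$ be the weak limit of $B_Sh$ along an ultrafilter which refines the filter of inclusion on the subspaces $S$. Then $B$ is linear and satisfies (2.6). It is not zero, because $\langle\varphi(z)-\varphi(p),Bv\rangle\ge c\,d(p,z)>0$.

*Proof of (5.2).* We may change the three points modulo $N$, and restrict $\varphi$ to a finite-dimensional affine subspace through the base point of $A$. So we may suppose that $2\le\dim E<\infty$ and that $|h|=\|Ah\|$ is a Euclidean norm. Set $\beta=c/(4K)$. For $v\ne0$, we claim that

$$|p-q|\le\beta|v|\quad\Longrightarrow\quad d(q-v,p)\le\tfrac2c\,d(q-v,q+v).\tag{5.3}$$

If $\varphi$ is constant in no neighborhood of $p$, this follows from Lemmas 2.4 and 2.5 and from (5.1). If $p=q$, it follows from (2.3). Otherwise, move $p$ towards $q$ until one of these two cases first occurs. This does not change $\varphi(p)$, so (5.3) holds.

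Let $\omega(q,r)$ be the diameter of the image of the closed ball of center $q$ and radius $r$. By (5.3),

$$\omega(q,\beta|v|)\le\tfrac4c\,d(q-v,q+v).\tag{5.4}$$

Next let $\zeta=\sqrt{1+\beta^2}$, and let $p=q+se$ with $|e|=1$ and $r\le s\le\zeta r$. Since $\dim E\ge2$, the sphere of center $q$ and radius $r$ has a chord with midpoint $q'=q+re/\zeta$ and half-length $\beta r/\zeta$. As $|p-q'|\le\beta^2r/\zeta$, we can apply (5.3) to this chord. Therefore

$$\omega(q,\zeta r)\le(1+4/c)\,\omega(q,r).\tag{5.5}$$

Starting from (5.4) and iterating (5.5), we obtain $\omega(q,3|v|)\le H_0\,d(q-v,q+v)$, where $H_0\ge1$ depends only on $c$. In particular,

$$|z-x|\le|y-x|\quad\Longrightarrow\quad d(x,z)\le H_0\,d(x,y).\tag{5.6}$$

The function $g(t)=d(x,x+t(y-x))$ is non-decreasing for $t\ge0$. By (2.3), the triangle inequality and (5.6),

$$(1+c/H_0)\,g(t)\le g(2t)\le(1+H_0)\,g(t).$$

Choose $\gamma$ such that $2^\gamma\le1+c/H_0$ and $2^{1/\gamma}\ge1+H_0$. Then $g(t)\le(1+H_0)\max(t^\gamma,t^{1/\gamma})\,g(1)$. Since $d(x,z)\le H_0\,g(t)$ for $t=|z-x|/|y-x|$, we obtain (5.2) with $H=H_0(1+H_0)$.

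We return to the original space. As $\varphi$ is not constant, (5.2) shows that $d(x,y)>0$ when $Ax\ne Ay$, so $\Phi$ is injective. Exchanging $y$ and $z$ in (5.2) gives

$$d(x,z)\ge H^{-1}\min(t^\gamma,t^{1/\gamma})\,d(x,y).\tag{5.7}$$

Since $\varphi$ is continuous, (5.7) shows that $Az\to Ax$ when $z\to x$. So $A$ is bounded. ■

## 6 - SIZE OF THE CONSTANT AND SHARPNESS OF THE HYPOTHESES

The constant given by the proof is computable, but very large. Let $K(\Theta)$ denote the best constant in (5.1). For small deflections, the theorem itself leads to a much better value.

**Proposition 6.1**

$$K(\Theta)\ge\tan^4\Big(\frac\pi4+\frac\Theta2\Big)\qquad\text{for }0\le\Theta<\pi/2,\tag{6.1}$$

$$K(\Theta)\le\tan^2\Big(\frac\pi4+\Theta\Big)\qquad\text{for }0\le\Theta<\pi/4.\tag{6.2}$$

The lower bound holds already for smooth mappings of the plane with deflection at most $\Theta$. Hence $K(\Theta)=1+4\Theta+O(\Theta^2)$ as $\Theta\to0$, and $K(\Theta)\to\infty$ as $\Theta\to\pi/2$.

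**Proof**

We begin with (6.2). It is obvious when $N$ has codimension one. Otherwise, let $A$ and $B$ be linearizations at $x$ and $y$, and let $h\notin N$. By (5.7), $\|\varphi(x+th)\|\to\infty$ as $t\to+\infty$. So the angle between the chords from $\varphi(x)$ and from $\varphi(y)$ to $\varphi(x+th)$ tends to $0$. By (2.6), the angle between $Ah$ and $Bh$ is thus at most $2\Theta$.

In a plane on which $A$ is injective, choose $e_1,e_2$ such that $Ae_1,Ae_2$ are orthonormal, $Be_1\perp Be_2$, and $\|Be_1\|=\xi^2\|Be_2\|$ with $\xi\ge1$. The images of the two vectors $\xi e_2\pm e_1$ make an angle $\pi-2\arctan\xi$ under $A$, and an angle $2\arctan\xi$ under $B$. Hence $4\arctan\xi-\pi\le4\Theta$, which is (6.2).

For (6.1), we may suppose $\Theta>0$. Take $0<\Theta'<\Theta$, and $\xi=\tan(\pi/4+\Theta'/2)$. The matrix $\mathrm{diag}(1,\lambda)$ turns every vector by at most $\Theta'$ when $\xi^{-2}\le\lambda\le\xi^2$.

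Given $\varepsilon>0$, choose a smooth radial function $g_0$ on $\mathbb R^2$, with compact support, such that

$$0\le g_0\le g_0(0)=2\log\xi,\qquad|x|\,|\nabla g_0(x)|\le\varepsilon.$$

A slowly decreasing function of $\log|x|$ will do. For large $L$, set

$$g(x)=g_0(x)-g_0(x_1-L,x_2),\qquad\varphi(x)=(x_1,\,e^{g(x)}x_2).$$

Then $\varphi'(x)=\mathrm{diag}(1,e^{g(x)})+O(\varepsilon)$, uniformly in $x$ and $L$. A line which meets at most one of the two supports has deflection at most $\Theta'+O(\varepsilon)$. A line which meets both has a slope which tends to $0$ as $L\to\infty$, so its deflection is $O(\varepsilon)$ for large $L$.

The deflection of $\varphi$ is therefore at most $\Theta$ for suitable $\varepsilon$ and $L$. But $\varphi'(0,0)=\mathrm{diag}(1,\xi^2)$ and $\varphi'(L,0)=\mathrm{diag}(1,\xi^{-2})$. Hence $K(\Theta)\ge\xi^4$, and we let $\Theta'\uparrow\Theta$. ■

We do not know the true growth of $K(\Theta)$ near $\pi/2$. We now test the statement of Theorem 5.1 on three examples.

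**Example 6.2** (the angle π/2 is excluded)

If $g$ is $C^1$ and non-decreasing, $\varphi(x)=(x_1,g(x_2))$ has deflection at most $\pi/2$.

- For $g(t)=t^3$, the kernel of $\varphi'$ depends on the point.
- For $g=\arctan$, we have $\varphi'(0)=I$, but the range is not closed, and both (5.1) and (5.2) fail.
- For $g=\operatorname{arsinh}$, (5.1) still fails. Yet $|g''|\le g'^2$, so all paths have radii of curvature at least $1$.

**Example 6.3** (the domain cannot be a bounded convex set)

On $[-1,1]^2$, let $\varphi(x)=(x_1,\varepsilon e^{Lx_1}x_2)$, with $L>0$ fixed and $\varepsilon\to0$. Along a segment of direction $h$, the velocity is $\big(h_1,\ \varepsilon e^{Lx_1}(h_2+Lx_2h_1)\big)$.

If $|h_1|\ge\sqrt\varepsilon|h_2|$, its slope is $O(\sqrt\varepsilon)$. Otherwise, its second component is constant along the segment up to a factor $1+O(\sqrt\varepsilon)$. So the deflection tends to $0$. However, comparing the derivatives at the interior points $(\pm\frac12,0)$ requires $K\ge e^L$.

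**Example 6.4** (the scalar factor is needed)

On $\mathbb R^2$, let $\varphi(x)=(1+|x|^2)^{a/2}x$, with $0<|a|<1/\sqrt2$. The angle between $\varphi'(x)h$ and $h$ is at most $\arcsin|a|$, so the deflection is at most $2\arcsin|a|$. But $\|\varphi(x)\|$ grows like $|x|^{1+a}$.

Hence $\lambda(x)$ in (1.3) can tend to $0$ or to $\infty$, and "quasisymmetric" cannot be replaced by "bi-Lipschitz". Condition (1.4) also fails on $\mathbb R^2$, since it would make $\|\varphi(x)\|$ comparable to $|x|$.

## 7 - AN APPLICATION TO NON-LINEAR LEAST SQUARES

Given data $z\in F$, consider the unconstrained problem

$$\text{minimize }J(x)=\|\varphi(x)-z\|^2\text{ over }E.\tag{7.1}$$

In [1, §7], the derivative is assumed to be bounded below uniformly over the admissible set. For low deflection on the whole space, the next theorem shows that identifiability and stability are decided by a single derivative. It uses no bound on curvature. Accordingly, it makes no claim about local minima.

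**Theorem 7.1**

If:

(7.2) $E$ is a Banach space, and $\varphi:E\to F$ is $C^1$, with deflection at most $\Theta<\pi/2$,

(7.3) $A=\varphi'(x_0)$ has rank at least two at one point $x_0$,

Then:

i) $\varphi(x)=\varphi(y)$ if and only if $Ax=Ay$.

ii) The attainable set $\varphi(E)$ is closed if and only if $A$ has closed range.

iii) Estimate (1.3) holds. If $E$ is a Hilbert space and $A$ is compact, then every $\varphi'(x)$ is compact, and the singular values satisfy

$$\lambda(x)\,s_n(A)\le s_n(\varphi'(x))\le K\lambda(x)\,s_n(A)\qquad\forall n.$$

So all non-zero derivatives have the same degree of ill-posedness.

iv) Suppose that $\|Ah\|\ge\alpha_m\|h\|$ for some $\alpha_m>0$ and all $h$. Then $\varphi$ is injective, and $\varphi^{-1}$ is Hölder continuous with exponent $\gamma$ on bounded subsets of $\varphi(E)$. Moreover $J$ is coercive for every $z$, so (7.1) has a solution for every $z$ when $\dim E<\infty$.

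v) Suppose that no such $\alpha_m$ exists. Then the problem is locally ill-posed everywhere: for every $x$ and every $r>0$, there are points $x_n$ with $\|x_n-x\|=r$ and $\varphi(x_n)\to\varphi(x)$.

**Proof**

The mapping $\varphi$ is Θ-straight, and its non-zero derivatives are linearizations. So Theorem 5.1 gives i). It also gives (1.3), with $\lambda(x)=\inf_{Ah\ne0}\|\varphi'(x)h\|/\|Ah\|$. The statement on singular values then follows from the min-max principle.

By (5.2) and (5.7), a set $X\subset E$ has a bounded image under $A$ if and only if it has a bounded image under $\varphi$. For such a set, choose $b\in E$ with $\|A(x-b)\|\ge1$ for all $x\in X$. The same two inequalities, with base point $b$, show that $d(b,x)$ stays between two positive constants on $X$. Apply them once more, with base point $x$ and reference point $b$. We find a constant $C_X$ such that

$$C_X^{-1}\|A(x-y)\|^{1/\gamma}\le\|\varphi(x)-\varphi(y)\|\le C_X\|A(x-y)\|^\gamma\qquad\forall x,y\in X.\tag{7.4}$$

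Thus $\Phi$ is a homeomorphism of $A(E)$ onto $\varphi(E)$ which preserves Cauchy sequences in both directions. One of these sets is complete exactly when the other is, which proves ii).

Statement iv) follows from (7.4) and (5.7). For v), take $x_n=x+h_n$ with $\|h_n\|=r$ and $Ah_n\to0$, and use (7.4). ■
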